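\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\one}{\mathbf{1}}

\title{Uniform Extremality and Its Breakdown\\
for LRU Caching with Reversible Markov Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
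For requests drawn from a stationary irreducible reversible Markov chain
on $N$ items, let $H_C$ be the hit rate of an LRU cache holding
$1\le C<N$ items.  When the requests are independent, Long showed that
$H_C$ increases along rays from the uniform popularity vector, so that
$H_C\ge C/N$.  We ask whether independent uniform requests remain the
worst case among reversible chains.  Among chains with nonnegative
spectrum and equally popular items, they are the unique worst case at
every capacity.  This follows from an exact pair-square formula, obtained
by extending Foster's resistance theorem to LRU evictions.  Among all
reversible chains, they are asymptotically the worst case as $C\to\infty$
with $C\le(1-1/e)N$.  For caches holding almost all items, extremality
fails by an unbounded factor, even with nonnegative spectrum: as
$\eps=1-C/N\to0$, the worst miss rate is $\eps^{1/2+o(1)}$ instead of
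$\eps$.  For $C=N-1$ its exact order is $(N\log N)^{-1/2}$.  Radial
monotonicity itself fails already for a chain with nonnegative spectrum
on six equally popular items.
\end{abstract}

\section{Introduction}

In the Markov reference model, the requests seen by a cache are the
successive states of a Markov chain on $N$ items.  An LRU cache of
capacity $C$ stores the $C$ distinct items requested most recently.  Its
miss rate is also the probability that the move-to-front search cost is
larger than $C$.  The independent reference model (IRM) is the special
case in which all rows of the transition matrix agree.

Under the IRM, Fill and Holst conjectured that the miss rate is
Schur-concave in the popularity vector, and Hildebrand found a
counterexample \cite{FillHolst1996,Hildebrand1999}.  Long
\cite{Long2026} recently proved that the hit rate nevertheless increases
strictly along every ray from the uniform vector.  His proof writes the
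hit rate as $C/N$ plus a positively weighted sum of squared popularity
differences.  In particular, LRU under the IRM does at least as well as a
cache filled with $C$ items chosen at random.

It is natural to ask how much of this depends on independence.  Some
hypothesis is needed, because a cyclic scan of the items makes LRU miss
every request.  A scan has a preferred direction, and the standard
hypothesis that excludes a preferred direction is reversibility.  It
holds for every IRM and for random walk on every weighted undirected
access graph.  Our question is therefore the following.
\begin{quote}
Can a reversible Markov source be worse for LRU than independent uniform
requests, and if so, by how much?
\end{quote}

Earlier work on Markov requests addresses different questions.  Lam,
Leung and Siu expressed the mean move-to-front cost through mean passage
times \cite{LamLeungSiu1984}.  Dobrow and Fill studied the stationary law
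of the list and convergence to it \cite{DobrowFill1995}, and Chassaing
exhibited chains for which move-to-front is optimal \cite{Chassaing1993}.
Jelenkovi\'c and Radovanovi\'c showed that, for Zipf-type popularities,
the large-cache asymptotics of LRU are insensitive to a fixed
semi-Markov modulation \cite{JelenkovicRadovanovic2004}.  The Markov
paging literature compares a policy with the best policy for the same
chain \cite{KarlinPhillipsRaghavan2000,PabbarajuVakilian2025}.  The
formula of \cite{LamLeungSiu1984} easily gives uniform extremality of the
\emph{mean} search cost when the spectrum is nonnegative; see
Section~\ref{sec:mtf}.  We have found no earlier treatment of the
extremal question at a given capacity.

The answer depends on the capacity.  If the items are equally popular and
the spectrum is nonnegative, independent uniform requests are the unique
worst case for every $C$.  With no assumption beyond reversibility, they
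are asymptotically the worst case when $C\to\infty$ and
$C\le(1-1/e)N$.  When $C/N\to1$, the worst miss rate is instead the
square root of the uniform miss rate, up to logarithmic factors.  This is
so even among chains with nonnegative spectrum.  Thus uneven popularity
alone never makes LRU worse than in the uniform case, and neither does
positive correlation alone, but together they can multiply the miss rate
by an arbitrarily large factor.

The main tool is an exact identity.  Let $K_{ab}$ be the rate at which
LRU evicts item $a$ to load item $b$, and let $\kappa_{ab}$ be the
commute time between these items.  For a reversible chain, $K$ is
symmetric and
\[
        \sum_{a<b}K_{ab}\,\kappa_{ab}=N-C.
\]
For $C=1$ this is Foster's theorem on effective resistances, in its
random-walk form \cite{Foster1949,Tetali1991}.  Expanding $\kappa_{ab}$
in eigenfunctions gives a pair-square formula around $C/N$, with
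eigenfunction differences in place of Long's popularity differences.  The
asymptotic theorem uses a separate argument, which bounds the number of
distinct items that a reversible chain can request in a given time.

After the proofs, we translate the results into search-cost language.  We
then show that radial monotonicity does not extend to Markov requests,
even within the class where uniform extremality holds exactly.

\section{Setup and main results}

Throughout, $1\le C<N$, logarithms are natural, and
\[
        k=N-C,\qquad \eps=\frac kN.
\]
A \emph{reversible chain} is an irreducible stochastic matrix $P$ on
$[N]=\{1,\ldots,N\}$ whose stationary law $p$ satisfies
$p_aP(a,b)=p_bP(b,a)$.  We call $p$ the popularity vector.  Write
\[
        1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_N\ge-1
\]
for the eigenvalues, and $\phi_1\equiv1,\phi_2,\ldots,\phi_N$ for
corresponding real eigenfunctions, orthonormal in $L^2(p)$.  The chain
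has \emph{nonnegative spectrum} if $\lambda_N\ge0$.  This says that the
values of any function at two consecutive requests have nonnegative
covariance.  Examples include every IRM and every lazy chain $(I+P)/2$.

Let $(X_t)_{t\in\Z}$ be the stationary chain, and put
$X[s,t]=\{X_r:s\le r\le t\}$.  Let $S_t$ be the LRU cache after request
$X_t$ has been served.  The miss and hit rates are
\[
        M_C(P)=\Pp(X_0\notin S_{-1}),\qquad H_C(P)=1-M_C(P).
\]
The matrix $U$ with all entries $1/N$ gives independent uniform requests,
for which $H_C(U)=C/N$ and $M_C(U)=\eps$.

\begin{theorem}[Exact extremality for equally popular items]
\label{thm:equal}
Let $P$ be a reversible chain with uniform popularity vector.  For every
$1\le C<N$,
\[
        (1-\lambda_2)\,\eps\le M_C(P)\le(1-\lambda_N)\,\eps.
\]
If, in addition, $P$ has nonnegative spectrum and $P\ne U$, then
$H_C(P)>C/N$.
\end{theorem}

\begin{theorem}[Asymptotic extremality for arbitrary popularity]
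\label{thm:asymptotic}
For every $\delta>0$ there is a $C_0$ such that every reversible chain on
$N$ items satisfies
\[
        H_C(P)\ge(1-\delta)\frac CN
        \qquad\text{whenever}\qquad
        C_0\le C\le\Bigl(1-\frac1e\Bigr)N.
\]
\end{theorem}

Some loss is necessary here, since random walk on the complete graph
without loops has hit rate $(C-1)/(N-1)$.

For the opposite regime, let $\mathcal M(N,C)$ be the supremum of
$M_C(P)$ over reversible chains on $[N]$.  Let $\mathcal M^+(N,C)$ be the
supremum over those with nonnegative spectrum.

\begin{theorem}[Square-root law]\label{thm:sqrt}
There are absolute constants $c_1,c_2>0$ such that, for all $1\le C<N$
and with $\Lambda=\log(8/\eps)$,
\[
        c_1\max\left\{\frac{\sqrt\eps}{\Lambda},\
                      \frac1{\sqrt{N\Lambda}}\right\}
        \le\mathcal M^+(N,C)\le\mathcal M(N,C)
        \le c_2\sqrt{\frac{\eps}{\Lambda}}.
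\]
\end{theorem}

\begin{corollary}[Breakdown of uniform extremality]\label{cor:breakdown}
As $\eps\to0$, both $\mathcal M^+(N,C)$ and $\mathcal M(N,C)$ equal
$\eps^{1/2+o(1)}$, uniformly in $N$.  For $C=N-1$, both are
$\Theta\bigl((N\log N)^{-1/2}\bigr)$, whereas $M_{N-1}(U)=1/N$.
\end{corollary}

\begin{proof}
The first assertion uses the first term of the maximum and
$\Lambda=\eps^{-o(1)}$.  If $C=N-1$, then $\eps=1/N$, and the second term
of the maximum equals $\sqrt{\eps/\Lambda}$.
\end{proof}

Theorem~\ref{thm:equal} and the upper bound in Theorem~\ref{thm:sqrt}
both rest on an identity that holds for every popularity vector.  Put
\[
        m_a=\Pp(X_0=a,\ a\notin S_{-1}),
        \qquad
        \overline H_C(P)=\frac1N\sum_{a=1}^N\Bigl(1-\frac{m_a}{p_a}\Bigr).
\]
Thus $\overline H_C$ is the unweighted average of the items' hit
probabilities.  It equals $H_C$ when $p$ is uniform.  For $a\ne b$,
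define the \emph{eviction kernel}
\[
        K_{ab}=\Pp(X_0=b,\ a\in S_{-1},\ a\notin S_0).
\]
Finally, let $T_a=\min\{t\ge1:X_t=a\}$ and
$\kappa_{ab}=\E_aT_b+\E_bT_a$, where a subscript on $\E$ or $\Pp$
specifies $X_0$.

\begin{theorem}[Eviction-kernel formula]\label{thm:kernel}
For every reversible chain and every $1\le C<N$, we have $K_{ab}=K_{ba}$
and
\begin{equation}\label{eq:foster}
        \sum_{a<b}K_{ab}\,\kappa_{ab}=N-C.
\end{equation}
Moreover,
\begin{equation}\label{eq:pair-square}
        \overline H_C(P)
        =\frac CN+\frac1N\sum_{i=2}^N\frac{\lambda_i}{1-\lambda_i}
        \sum_{a<b}K_{ab}\bigl(\phi_i(a)-\phi_i(b)\bigr)^2.
\end{equation}
\end{theorem}

\section{A commute-time formula for evictions}\label{sec:foster}

We begin by describing misses in terms of paths.  A request for $a$
misses exactly when at least $C$ distinct items have appeared since the
previous request for $a$.  Summing over the time of that previous request
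and using stationarity gives
\begin{equation}\label{eq:excursion}
        m_a=p_a\,\Pp_a\bigl(\card{X[1,T_a-1]}\ge C\bigr).
\end{equation}
In other words, an excursion from $a$ ends in a miss exactly when it
omits at most $k-1$ of the other items.

\begin{lemma}[Symmetry of evictions]\label{lem:symmetry}
For $a\ne b$, we have $K_{ab}=K_{ba}$.  Consequently,
$m_a=\sum_{b\ne a}K_{ab}$.
\end{lemma}

\begin{proof}
Let $-s$ be the last negative time at which $a$ is requested.  A request
for $b$ at time $0$ evicts $a$ exactly when $X[-s+1,-1]$ has $C-1$
elements and does not contain $b$.  Hence
\[
        K_{ab}=\sum p_{x_0}P(x_0,x_1)\cdots P(x_{s-1},x_s).
\]
The sum is over all $s\ge1$ and all words $x_0\cdots x_s$ such that
$x_0=a$, $x_s=b$, and the interior letters form a set of exactly $C-1$
items disjoint from $\{a,b\}$.  Reading words backwards is a bijection
from this family to the family for $K_{ba}$, and it preserves weights by
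reversibility.  Every miss causes one eviction, so
$m_a=\sum_{b\ne a}K_{ba}=\sum_{b\ne a}K_{ab}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:foster}]
The argument is Little's law \cite{Little1961} for the set of uncached
items.  Almost surely, $a\notin S_0$ if and only if there is a $t\ge0$
such that $a$ is evicted at time $-t$ and $a\notin X[-t+1,0]$.  Such a
$t$ is unique.  The eviction is determined by the requests up to time
$-t$, so the Markov property gives
\[
        \Pp(a\notin S_0)
        =\sum_{b\ne a}K_{ab}\sum_{t\ge0}\Pp_b(T_a>t)
        =\sum_{b\ne a}K_{ab}\,\E_bT_a.
\]
Now sum over $a$.  The left side becomes $N-C$.  By
Lemma~\ref{lem:symmetry}, the terms $(a,b)$ and $(b,a)$ on the right
combine to $K_{ab}\kappa_{ab}$.
\end{proof}

\section{Pair-square decomposition}\label{sec:pair-square}

We recall the standard spectral formulae for hitting times; see
\cite[Chapter~3]{AldousFill}.  Fix $b$, and let $h(a)=\E_aT_b$ for
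$a\ne b$, with $h(b)=0$.  First-step analysis and $\E_bT_b=1/p_b$ give
\[
        (I-P)h=1-\frac{\one_{\{b\}}}{p_b}=-\sum_{i\ge2}\phi_i(b)\phi_i.
\]
Therefore
$h(a)=\sum_{i\ge2}\phi_i(b)(\phi_i(b)-\phi_i(a))/(1-\lambda_i)$.  With
$F(a)=\sum_{i\ge2}\phi_i(a)^2/(1-\lambda_i)$, it follows for $a\ne b$
that
\begin{equation}\label{eq:spectral}
        \kappa_{ab}
        =\sum_{i\ge2}\frac{(\phi_i(a)-\phi_i(b))^2}{1-\lambda_i},
        \qquad
        \E_aT_b-\E_bT_a=F(b)-F(a).
\end{equation}
Parseval's identity for $\one_{\{a\}}/p_a-\one_{\{b\}}/p_b$ gives
\begin{equation}\label{eq:parseval}
        \frac1{p_a}+\frac1{p_b}=\sum_{i\ge2}(\phi_i(a)-\phi_i(b))^2.
\end{equation}

\begin{proof}[Proof of \eqref{eq:pair-square}]
Put $\mathcal E_i=\sum_{a<b}K_{ab}(\phi_i(a)-\phi_i(b))^2\ge0$.  Multiply
the first formula in \eqref{eq:spectral}, and also \eqref{eq:parseval},
by $K_{ab}$, and sum over $a<b$.  By \eqref{eq:foster} and
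Lemma~\ref{lem:symmetry}, respectively,
\begin{equation}\label{eq:two-sums}
        \sum_{i\ge2}\frac{\mathcal E_i}{1-\lambda_i}=k,
        \qquad
        \sum_{i\ge2}\mathcal E_i=\sum_a\frac{m_a}{p_a}
        =N\bigl(1-\overline H_C(P)\bigr).
\end{equation}
Subtracting the second identity from the first gives
\eqref{eq:pair-square}.  This completes the proof of
Theorem~\ref{thm:kernel}.
\end{proof}

\begin{corollary}[Bounds for the average item]\label{cor:average}
Every reversible chain satisfies
\begin{equation}\label{eq:sandwich}
        (1-\lambda_2)k\le\sum_a\frac{m_a}{p_a}\le(1-\lambda_N)k.
\end{equation}
If the spectrum is nonnegative, then $\overline H_C(P)\ge C/N$, with
equality if and only if the requests are independent.
\end{corollary}

\begin{proof}
The inequalities follow from \eqref{eq:two-sums}.  Independent requests
have $\lambda_2=\cdots=\lambda_N=0$, and so give equality.

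Conversely, suppose that the spectrum is nonnegative and
$\overline H_C(P)=C/N$.  Partition the items into classes according to
their rows of $P$.  If $K_{ab}>0$, then \eqref{eq:pair-square} forces
$\phi_i(a)=\phi_i(b)$ whenever $\lambda_i>0$.  Since
\[
        P(a,y)=p_y\sum_{i=1}^N\lambda_i\phi_i(a)\phi_i(y),
\]
the items $a$ and $b$ lie in the same class.  Thus, almost surely, every
eviction exchanges two items of one class.  For each class $A$, the
number $\card{S_t\cap A}$ therefore does not depend on $t$.

The same expansion gives $P(a,b)=P(b,b)\ge p_b>0$ for $a,b\in A$.  By
recurrence, the chain at some time requests all items of $A$ in
succession.  Hence the constant value of $\card{S_t\cap A}$ is
$\min\{\card A,C\}$, and
\[
        \sum_A\min\{\card A,C\}=C.
\]
If every class had fewer than $C$ items, the left side would be $N>C$.
So one class contributes $C$, and there can be no other class.  All rows
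of $P$ are therefore equal.
\end{proof}

Theorem~\ref{thm:equal} is the case $p_a=1/N$ of
Corollary~\ref{cor:average}.

\section{Return times and working sets}\label{sec:asymptotic}

We now prove Theorem~\ref{thm:asymptotic}.  For $t\ge1$, put
\[
        \rho(t)=\Pp(X_0\notin X[-t,-1]),
        \qquad
        R_t=\card{X[1,t]}.
\]
These are the miss rate and the size of the working set with window $t$
\cite{DenningSchwartz1972}.  If the last $t$ requests involve at most $C$
distinct items, then all of those items are cached.  Therefore
\begin{equation}\label{eq:window}
        M_C(P)\le\rho(t)+\Pp(R_t>C).
\end{equation}
We bound both terms uniformly over reversible chains.

\begin{lemma}[Return bound]\label{lem:return}
If $t$ is even and $2\le t\le N-1$, then
\[
        \rho(t)\le\Bigl(1-\frac1{N-1}\Bigr)^{t-1}.
\]
\end{lemma}

\begin{proof}
Deleting row and column $a$ from $P$ leaves a self-adjoint contraction of
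$L^2([N]\setminus\{a\},p)$.  By the spectral theorem, there is a positive
measure $\sigma_a$ on $[0,2]$, of mass $1-p_a$, such that
\[
        \Pp(a\notin X[1,r])=\int(1-v)^{r-1}\dd\sigma_a(v),
        \qquad r\ge1.
\]
The measure $\sigma=\sum_a\sigma_a$ has mass $N-1$.  Subtracting the
formula for $r+1$ from the formula for $r$, and summing over $a$, gives
\[
        \rho(r)=\int v(1-v)^{r-1}\dd\sigma(v).
\]
In particular, $\int v\dd\sigma=\rho(1)\le1$.

The function $g(v)=v(1-v)^{t-1}$ is increasing and concave on $[0,1/t]$
and decreasing on $[1/t,1]$.  It is nonpositive on $[1,2]$ because $t$ is
even.  Hence $\widehat g(v)=g(\min\{v,1/t\})$ is a nondecreasing concave
majorant of $g$ on $[0,2]$.  Jensen's inequality yields
$\rho(t)\le(N-1)\,\widehat g(1/(N-1))$.  This is the stated bound, since
$1/(N-1)\le1/t$.
\end{proof}

The second term in \eqref{eq:window} needs more work.  No mixing
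assumption is available, and $R_t$ need not be concentrated.  We show
that it is still unlikely to exceed its value for uniform requests by
order $N$.  For the related question of the probability of visiting all
states in linear time, see Dubroff and Kahn \cite{DubroffKahn2021}.

The proof conditions on the chain at widely spaced times.  The next lemma
finds a spacing at which this conditioning reveals little about which
items occur in between.  Its telescoping of entropies is a familiar
device for random walks; compare \cite{BDKY2015}.

\begin{lemma}[Choice of a time scale]\label{lem:scale}
Let $N$ be larger than a suitable absolute constant, and put
$J=\lfloor\frac12\log_2N\rfloor$.  For every reversible chain on $[N]$
there is an integer $s\ge1$ with $2s\le\sqrt N$ such that
\[
        \E\sum_a\Pp\bigl(a\in X[1,2s]\bigm|X_0,X_{2s}\bigr)^2
        \le\frac{60s}{\log J}.
\]
\end{lemma}

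\begin{proof}
Write $\Ent$ for Shannon entropy and $\mathrm I$ for mutual information.
Define
\[
        \beta(s)=\frac{2\E R_s-\E R_{2s}+1}{s},
        \qquad
        \Delta(s)=\Ent(X_{2s}\mid X_0)-\Ent(X_s\mid X_0).
\]
Since $\E R_{2s}\le2\E R_s$, we have $\beta(s)\ge1/s$.  The Markov
property and stationarity give
\[
        \Delta(s)=\mathrm I(X_1,\ldots,X_s\,;X_{2s}\mid X_0)\ge0.
\]
Over $s=1,2,4,\ldots,2^{J-1}$, telescoping gives $\sum\beta(s)\le4$ and
$\sum\Delta(s)\le\log N$.  So one of these $J$ values satisfies
$\beta(s)/4+\Delta(s)/\log N\le2/J$.  Fix such an $s$.  Then
$2s\le\sqrt N$ and, for large $N$,
\begin{equation}\label{eq:good-scale}
        \frac1s\le\beta(s)\le\frac8J,
        \qquad
        \Delta(s)\le\frac{2\log N}{J}\le3.
\end{equation}

Let $\omega=(X_1,\ldots,X_s)$.  We compare two laws of a triple
$(X_0,\omega,\omega')$.  Under $\nu$, the path $\omega'$ is a
conditionally independent copy of $\omega$ given $X_0$.  Under $\mu$, it
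is a conditionally independent copy given $(X_0,X_{2s})$.  Let
$f\in[0,1]$ be the number of distinct items common to $\omega$ and
$\omega'$, divided by $s$.

By reversibility, $\nu$ is realized by $\omega'=(X_{-1},\ldots,X_{-s})$.
The two paths then contain together at least $\card{X[-s,s]}-1$ items.
Hence $\E_\nu f\le\beta(s)\le8/J$.  By the data-processing inequality,
the relative entropy of the two laws satisfies
\[
        \KL(\mu\,\|\,\nu)=\mathrm I_\mu(\omega\,;\omega'\mid X_0)
        \le\mathrm I(\omega\,;X_{2s}\mid X_0)=\Delta(s)\le3.
\]
Apply the entropy inequality
$\E_\mu G\le\KL(\mu\,\|\,\nu)+\log\E_\nu e^G$ to $G=f\log J$.  Since
$J^f\le1+Jf$, we obtain
\[
        \E_\mu f\le\frac{3+\log9}{\log J}\le\frac6{\log J}.
\]

Now put
\[
        q'_a=\Pp(a\in X[1,s]\mid X_0,X_{2s}),
        \qquad
        q''_a=\Pp(a\in X[s,2s-1]\mid X_0,X_{2s}).
\]
Then $\E\sum_a(q'_a)^2=s\,\E_\mu f\le6s/\log J$, and time reversal gives
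the same bound for $q''$.  The conditional probability in the statement
is at most $q'_a+q''_a+\one_{\{X_{2s}=a\}}$.  Its expected sum of squares
is therefore at most $3(12s/\log J+1)$.  Finally,
$1\le8s/J\le8s/\log J$ by \eqref{eq:good-scale}.
\end{proof}

\begin{lemma}[One-sided working-set bound]\label{lem:range}
As $N\to\infty$, uniformly over reversible chains on $[N]$ and over
$1\le t\le N$,
\[
        \E\bigl(R_t-N(1-e^{-t/N})\bigr)_+
        =O\Bigl(\frac{N}{\log\log N}\Bigr).
\]
\end{lemma}

\begin{proof}
Take $s$ and $J$ from Lemma~\ref{lem:scale}, and put
$n=\lceil t/(2s)\rceil$.  Then $t\le2sn\le t+\sqrt N\le2N$.  Let
$R=R_{2sn}\ge R_t$, and let $\mathcal G$ be the $\sigma$-field generated
by $X_0,X_{2s},\ldots,X_{2sn}$.  Given $\mathcal G$, the sets
\[
        Y_j=X[2s(j-1)+1,\,2sj],\qquad 1\le j\le n,
\]
are independent.  The probabilities $q_{ja}=\Pp(a\in Y_j\mid\mathcal G)$
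depend only on $X_{2s(j-1)}$ and $X_{2sj}$.  Hence
\[
        \sum_{j,a}q_{ja}\le t+\sqrt N,
        \qquad
        \E\sum_{j,a}q_{ja}^2\le\frac{60N}{\log J}.
\]
For $q\in[0,1]$ we have $0\le e^{-q}-(1-q)\le q^2/2$.  Replacing the
factors of a product one at a time, and then using concavity, gives
\begin{align*}
        \E[R\mid\mathcal G]
        =\sum_a\Bigl(1-\prod_j(1-q_{ja})\Bigr)
        &\le\sum_a\bigl(1-e^{-\sum_jq_{ja}}\bigr)
             +\frac12\sum_{j,a}q_{ja}^2\\
        &\le N(1-e^{-t/N})+\sqrt N+\frac12\sum_{j,a}q_{ja}^2.
\end{align*}
Changing one set $Y_j$ changes $R$ by at most $2s$.  The Efron--Stein
inequality therefore bounds the conditional variance of $R$ by
$2ns^2\le N^{3/2}$.  The expectation in the statement is thus at most
$\sqrt N+30N/\log J+N^{3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
It suffices to show that $\liminf NH_C(P)/C\ge1$ along any sequence of
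chains and capacities with $C\to\infty$ and
$C/N\to\gamma\in[0,1-1/e]$.

Suppose first that $\gamma=0$, and let $t$ be the even member of
$\{C-1,C\}$.  Then $R_t\le C$ always.  By \eqref{eq:window} and
Lemma~\ref{lem:return},
\[
        H_C(P)\ge1-\Bigl(1-\frac1{N-1}\Bigr)^{C-2}=(1+o(1))\frac CN.
\]

Now suppose that $\gamma>0$.  Fix $0<\tau<-\log(1-\gamma)$, and choose
even integers $t$ with $t/N\to\tau$.  The restriction on $\gamma$ gives
$\tau<1$, so Lemmas~\ref{lem:return} and~\ref{lem:range} apply for large
$N$.  Since $1-e^{-\tau}<\gamma$, Markov's inequality gives
$\Pp(R_t>C)\to0$.  Hence $\liminf H_C(P)\ge1-e^{-\tau}$ by
\eqref{eq:window}.  Letting $\tau\uparrow-\log(1-\gamma)$ gives
$\liminf H_C(P)\ge\gamma$.
\end{proof}

\section{The square-root upper bound}\label{sec:upper}

By \eqref{eq:sandwich}, the miss rate can be much larger than $\eps$ only
if most misses fall on items of popularity much larger than $1/N$.  There
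are few such items, and we now show that no single item can miss often.

We use Matthews' lower bound \cite{Matthews1988}; see also
\cite[Chapter~11]{LevinPeres2017}.  It states that if $\E_yT_z\ge\ell$
for all distinct $y,z$ in a set $Z$, then the expected time to visit all
of $Z$, from any starting state, is at least
\begin{equation}\label{eq:matthews}
        \ell\sum_{j=1}^{\card Z-1}\frac1j\ge\ell\log\card Z.
\end{equation}
The passage from commute times to hitting times below is in the spirit of
Kahn, Kim, Lov\'asz and Vu \cite{KKLV2000}.

\begin{lemma}[Miss rate of one item]\label{lem:one-item}
Suppose that $n=\lfloor1/(8\eps)\rfloor\ge2$.  For every reversible chain
and every item $a$,
\[
        m_a\le\frac{32}{N\log n}.
\]
\end{lemma}

\begin{proof}
We may assume that $m_a>0$.  The set $Y=\{y\ne a:p_y\le2/N\}$ has at
least $N/2-1\ge N/4$ elements.  A uniformly random $n$-element subset of
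$Y$ meets a given set of at most $k-1$ items with probability at most
$kn/\card Y\le1/2$.  By \eqref{eq:excursion} and averaging, there is a
set $Z\subseteq Y$ of size $n$ such that
\[
        p_a\,\Pp_a\bigl(Z\subseteq X[1,T_a-1]\bigr)\ge\frac{m_a}2.
\]
Excursions from $a$ are independent and have mean length $1/p_a$.  By
Wald's identity, the first excursion that contains $Z$ ends after
expected time at most $\tau:=2/m_a$.  So the expected time to visit all
of $Z$ from $a$ is at most $\tau$, and $\kappa_{az}\le\tau$ for every
$z\in Z$.

By \eqref{eq:spectral}, the values $F(z)$ for $z\in Z$ lie within
distance $\tau$ of $F(a)$.  Put $v=8\tau/N$, and cover this range by at
most $v+1$ intervals of length $N/4$.  One of the intervals contains the
values on a subset $Z'\subseteq Z$ with $\card{Z'}\ge n/(v+1)$.  For
distinct $y,z\in Z'$, we have $\kappa_{yz}\ge\E_yT_y=1/p_y\ge N/2$, and
hence
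\[
        \E_yT_z=\tfrac12\bigl(\kappa_{yz}+F(z)-F(y)\bigr)\ge\frac N8.
\]
Now \eqref{eq:matthews} gives $v\ge\log\card{Z'}$.  Therefore
$n\le(v+1)e^v\le e^{2v}$, and $m_a=16/(Nv)\le32/(N\log n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sqrt}]
Let $\eps\le1/16$.  The Cauchy--Schwarz inequality, \eqref{eq:sandwich}
and Lemma~\ref{lem:one-item} give
\[
        M_C(P)^2
        \le\Bigl(\sum_a\frac{m_a}{p_a}\Bigr)\Bigl(\sum_ap_am_a\Bigr)
        \le2k\max_am_a
        \le\frac{64\,\eps}{\log\lfloor1/(8\eps)\rfloor}.
\]
The last denominator is at least a constant multiple of $\Lambda$.  For
$\eps>1/16$, the bound $M_C(P)\le1$ suffices.
\end{proof}

\section{Chains with a large miss rate}\label{sec:lower}

The construction puts a small number of popular items around a cycle and
attaches all remaining items, with small weights, at one point.  The
weights are just large enough that one lap of the cycle is likely to
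request almost all of the rare items.  These requests flush the popular
items from the cache, so that the misses fall on popular items.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sqrt}]
Since $\mathcal M^+(N,C)\ge M_C(U)=\eps$, we may assume that $\eps$ is
smaller than a suitable absolute constant.  Put
\[
        w=\Bigl\lceil\frac{k}{16\Lambda}\Bigr\rceil,
        \qquad
        n=\Bigl\lceil\sqrt{N\Lambda/w}\,\Bigr\rceil.
\]
Then $\Lambda>2$ and $1\le w\le k$.  For small $\eps$,
\begin{equation}\label{eq:parameters}
        4\le n\le2\sqrt{N\Lambda/w}\le\frac{8\Lambda}{\sqrt\eps}
        \le e^{2\Lambda},
        \qquad
        nw\le2N\sqrt{\eps\Lambda}\le N.
\end{equation}

\emph{The chain.}
Arrange $n$ items, called hubs and labelled $0,\ldots,n-1$, in a cycle
with unit edge weights.  Attach $w-1$ \emph{ordinary} leaves to every hub
by edges of unit weight.  Attach the remaining $N-nw$ items, called
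\emph{rare} leaves, to hub $0$ by edges of weight $\eta=16\Lambda/n$.
Let $P$ be the random walk on this weighted graph.  Then $p_a=d_a/W$,
where $d_a$ is the weighted degree of $a$ and
\[
        W=\sum_ad_a\le2nw+\frac{32N\Lambda}{n}\le34nw.
\]

We generate the walk as follows.  A particle moves on the hubs in
continuous time, jumping to each neighbour at rate $1$.  Each leaf has an
independent Poisson clock, with rate equal to its edge weight, which runs
only while the particle is at its hub.  A jump produces a request for the
new hub.  A ring of a clock produces a request for the leaf, followed by
a request for its hub.

\emph{Laps.}
Fix $i$ with $n/4\le i\le3n/4$, and let $a$ be hub $i$ or one of its
leaves.  There are at least $nw/3$ such items $a$ in total.  Start the
walk at $a$.  Let $L$ be the event that the particle leaves hub $i$
before $a$ is requested again, and then first returns to hub $i$ from the
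opposite side.  By the gambler's ruin formula, $\Pp_a(L)=2/(d_an)$ if $a$
is the hub, and $\Pp_a(L)=2/(3n)$ if $a$ is a leaf.  In both cases,
\begin{equation}\label{eq:lap}
        p_a\Pp_a(L)\ge\frac{2}{3nW}.
\end{equation}

\emph{Items omitted during a lap.}
Condition on $L$ and on the direction of the lap.  Assign positions
$0,1,\ldots,n$ to the hubs in this direction, so that $0$ and $n$ both
represent hub $i$.  The particle visits every position $0<j<n$; let
$\ell_j$ be the time that it spends there.  Without the conditioning, a
particle at $j$ makes a jump that leads to $0$ before any return to $j$
at rate $1/j$.  It makes a jump that leads to $n$ before any return at
rate $1/(n-j)$.  The time spent at $j$ until the first such jump is
independent of its type.  Hence, under the conditioning,
\[
        \ell_j\text{ is exponential with rate }r_j=\frac1j+\frac1{n-j}.
\]

An ordinary leaf at position $j$ is omitted with probability
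$\E e^{-\ell_j}=r_j/(1+r_j)\le r_j$.  Even if all leaves of hub $i$ are
counted as omitted, the expected number of omitted ordinary leaves is at
most
\[
        (w-1)\Bigl(1+\sum_{j=1}^{n-1}r_j\Bigr)
        \le\frac{k}{16\Lambda}(3+2\log n)\le\frac{3k}8,
\]
by \eqref{eq:parameters}.  The hub that carries the rare leaves has a
position $j_0\in[n/4,3n/4]$, so $r_{j_0}\le16/(3n)$.  The event
$G=\{\ell_{j_0}\ge n/16\}$ therefore has probability at least
$e^{-1/3}>7/10$.  Given $G$, each rare leaf is omitted with probability
at most $e^{-\eta n/16}=\eps/8$.

Let $\Omega$ be the number of items other than $a$ that the excursion
omits.  No hub contributes to $\Omega$, so
\[
        \E_a[\Omega\one_G\mid L]\le\frac{3k}8+\frac k8=\frac k2.
\]
By Markov's inequality, $\Pp_a(\Omega\le k-1\mid L)\ge7/10-1/2=1/5$.

\emph{The miss rate.}
Combining this with \eqref{eq:excursion} and \eqref{eq:lap} gives
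\[
        M_C(P)\ge\frac{nw}3\cdot\frac2{3nW}\cdot\frac15
        \ge\frac1{765\,n}
        \ge\frac1{1530}\sqrt{\frac{w}{N\Lambda}}.
\]
The chain $(I+P)/2$ has nonnegative spectrum and the same popularity
vector.  With probability $1/2$ its excursion from an item is a single
holding step.  Otherwise the set of items visited has the same law as
under $P$.  By \eqref{eq:excursion}, its miss rate is $M_C(P)/2$.  The
lower bound now follows from $w\ge\max\{1,k/(16\Lambda)\}$.
\end{proof}

\section{Move-to-front search costs}\label{sec:mtf}

Let $D$ be the position of the requested item in the stationary
move-to-front list.  The first $C$ positions of this list form the LRU
cache, so $\Pp(D>C)=M_C(P)$.  Under $U$, the search cost is uniform on
$[N]$.

\begin{corollary}[Stochastic comparison of search costs]\label{cor:mtf}
Let $P\ne U$ be a reversible chain with uniform popularity vector and
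nonnegative spectrum.  For every nonconstant nondecreasing function
$g:[N]\to\R$,
\[
        \E g(D)<\frac1N\sum_{j=1}^Ng(j).
\]
\end{corollary}

\begin{proof}
Write $\E g(D)=g(1)+\sum_{C=1}^{N-1}(g(C+1)-g(C))M_C(P)$, and apply the
strict inequality $M_C(P)<M_C(U)$ of Theorem~\ref{thm:equal} to each
term.
\end{proof}

\begin{remark}[The mean does not detect the breakdown]
The formula of Lam, Leung and Siu \cite{LamLeungSiu1984} reads
$\E D=1+2\sum_{a<b}1/\kappa_{ab}$.  For nonnegative spectrum,
\eqref{eq:spectral} and \eqref{eq:parseval} give
\[
        \kappa_{ab}\ge\frac1{p_a}+\frac1{p_b}\ge\frac4{p_a+p_b}.
\]
Hence $\E D\le(N+1)/2$ for every popularity vector, and $U$ maximizes the
mean search cost in this class.  By Corollary~\ref{cor:breakdown}, the
same class contains chains for which $\Pp(D=N)$ exceeds its uniform value
by a factor of order $\sqrt{N/\log N}$.
\end{remark}

\section{Why the extremality is not radial}\label{sec:not-radial}

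For a symmetric chain $Q$, consider the ray $P_\theta=U+\theta(Q-U)$,
$0\le\theta\le1$.  It is the analogue, for transition matrices, of the
popularity rays in \cite{Long2026}.  If $Q$ has nonnegative spectrum,
then each factor $\lambda_i/(1-\lambda_i)$ in \eqref{eq:pair-square} is
nondecreasing along the ray, while the eigenfunctions stay fixed.  The
eviction kernel also changes, however, and it can reverse the sign of the
derivative.

\begin{theorem}[Failure of radial monotonicity]\label{thm:not-radial}
Let $N\ge3$, and let $Q$ be the lazy walk on the $N$-cycle, with
$Q(a,a)=1/2$ and $Q(a,a\pm1)=1/4$.  Every $P_\theta$ has uniform
popularity vector and nonnegative spectrum, and
\[
        \frac{\dd}{\dd\theta}H_{N-1}(P_\theta)\Big|_{\theta=1}
        =-\frac1{6(N-1)}-\frac{(N-1)(N-6)}{12N}.
\]
This derivative is negative for all $N\ge6$.
\end{theorem}

\begin{proof}
The matrices $U$ and $Q$ are symmetric and positive semidefinite, which
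gives the first assertion.  Label the items $0,\ldots,N-1$.  For nonempty
$B\subseteq\{1,\ldots,N-1\}$, let $e_B(\theta)$ be the probability that
an excursion from $0$ meets $B$.  Rotational symmetry,
\eqref{eq:excursion} and inclusion--exclusion give
\[
        M_{N-1}(P_\theta)=\sum_B(-1)^{\card B-1}e_B(\theta).
\]
The Dirichlet principle \cite[Chapter~3]{AldousFill} states that
\[
        e_B(\theta)
        =\min\Bigl\{\sum_{a<b}P_\theta(a,b)(v(a)-v(b))^2:
                    v(0)=1,\ v|_B=0\Bigr\}.
\]
The minimizer solves a nonsingular linear system and is smooth in
$\theta$.  Its variation makes no first-order contribution to the
minimum.  Thus, with $v$ the minimizer at $\theta=1$,
\[
        e_B'(1)=\sum_{a<b}Q(a,b)(v(a)-v(b))^2
                -\sum_av(a)^2+\frac1N\Bigl(\sum_av(a)\Bigr)^2.
\]

Put $i=\min B$ and $j=N-\max B$.  The function $v$ decreases linearly
from $1$ to $0$ over $i$ steps on one side of the origin and over $j$
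steps on the other, and it vanishes elsewhere.  The first sum above is
therefore $(1/i+1/j)/4$, and
\[
        \sum_av(a)=\frac{i+j}2,
        \qquad
        \sum_av(a)^2=\frac{i+j}3+\frac1{6i}+\frac1{6j}.
\]
It follows that $e_B'(1)=\Gamma(i,j)$, where
\[
        \Gamma(i,j)=\frac1{12}\Bigl(\frac1i+\frac1j\Bigr)
                    -\frac{i+j}3+\frac{(i+j)^2}{4N}.
\]
This depends only on $\min B$ and $\max B$.  When these differ by at
least $2$, the signs cancel on summing over the intermediate elements of
$B$.  Only singletons and adjacent pairs remain, so
\begin{align*}
        \frac{\dd}{\dd\theta}M_{N-1}(P_\theta)\Big|_{\theta=1}
        &=\sum_{i=1}^{N-1}\Gamma(i,N-i)-\sum_{i=1}^{N-2}\Gamma(i,N-1-i)\\
        &=\frac1{6(N-1)}-\frac{N(N-1)}{12}+\frac{(N-1)(N-2)(N+3)}{12N}\\
        &=\frac1{6(N-1)}+\frac{(N-1)(N-6)}{12N}.\qedhere
\end{align*}
\end{proof}

For $N\ge6$ and $C=N-1$, occasional jumps to a uniformly random item thus
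improve LRU on the lazy cycle.  By Theorem~\ref{thm:equal}, jumping at
every step is nevertheless the worst choice on the whole ray.

\section{Further directions}

Three questions are not settled here.  First, let $\gamma_*$ be the
supremum of the constants that can replace $1-1/e$ in
Theorem~\ref{thm:asymptotic}.  Together with Theorem~\ref{thm:sqrt}, that
theorem gives $1-1/e\le\gamma_*<1$.  The value $1-1/e$ comes from the
range of $t$ in Lemma~\ref{lem:return}, and we do not claim that it is
optimal.  Second, we do not know whether nonnegative spectrum gives the
exact inequality $H_C(P)\ge C/N$, for every popularity vector, when $C/N$
is below a fixed constant.  Third, the bounds of Theorem~\ref{thm:sqrt}
agree up to constants when $N-C$ is bounded, but in general they can
differ by a factor of order $\sqrt\Lambda$.  In the construction, this
loss comes from the leaves of hubs that a lap crosses quickly.  It remains
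to decide whether every reversible chain must incur a similar loss.

\end{document}
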